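\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{On the identifiability of Dirichlet mixture models\\ from finitely many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many moments identify a finite mixture of Dirichlet distributions or, equivalently, how many trials identify a finite mixture of Dirichlet-multinomial distributions. Nguyen and Gupta proved that, with $J$ categories, mixtures with fewer than $J$ atoms are identifiable from the whole density. We prove that mixtures with at most $K$ atoms are identifiable from the moments of order at most $n$ if and only if $K<J$ and $n\ge(2K-1)J/(J-1)$. The exact order is therefore $2K$ when $2K\le J$, and $2K+1$ when $K<J<2K$. The proof shows that the shift identity is the only linear relation among $M\le2J-2$ Dirichlet-multinomial kernels with more than $M$ trials. For parameters restricted to an arbitrary hyperplane, the same bound on $n$ gives identifiability for every $K$. We deduce exact thresholds for contaminated Dirichlet-multinomial models and for mixtures of latent Dirichlet allocation kernels with a fixed topic matrix of full row rank.
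\end{abstract}

\section{Introduction}\label{sec:intro}

In many uses of Dirichlet mixtures, the random probability vector is never observed. One sees only the outcome of finitely many multinomial trials drawn from it, and the data then follow a mixture of the Dirichlet-multinomial distributions of \citet{Mosimann1962}. Such mixtures are standard models for amino acid counts \citep{Sjolander1996} and for microbial counts \citep{Holmes2012,vanHeerden2026}. The law of $n$ trials carries exactly the same information as the moments of order at most $n$ of the underlying density. Identifiability of the count model is thus a stronger property than identifiability of the density model, and it is also the property needed for estimation by the method of moments.

For mixtures of $K$ binomial or multinomial distributions, the number of trials required is $2K-1$; see \citet{Teicher1963} and \citet{VandermeulenScott2019}. For topic models with a single Dirichlet prior and $K$ unknown topics, $2K-1$ words per document suffice when the total concentration is known \citep{Do2025}, and the threshold is $2K$ when it is not \citep{NguyenHo2026}. Our purpose is to find the corresponding threshold for mixtures of several Dirichlet distributions whose parameters are all unknown.

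We use the following notation. Let $J\ge2$ and $n\ge1$. For $\alpha\in\R_{>0}^{J}$, put $\alpha_{+}=\sum_{j}\alpha_{j}$, and let
\[
f_{\alpha}(x)=\frac{\Gamma(\alpha_{+})}{\prod_{j=1}^{J}\Gamma(\alpha_{j})}\prod_{j=1}^{J}x_{j}^{\alpha_{j}-1}
\]
be the Dirichlet density on the open simplex $\{x\in\R_{>0}^{J}:\sum_{j}x_{j}=1\}$. Write $(a)_{r}=a(a+1)\cdots(a+r-1)$, with $(a)_{0}=1$. For a multi-index $m$, write $|m|=\sum_{j}m_{j}$, $m!=\prod_{j}m_{j}!$, $x^{m}=\prod_{j}x_{j}^{m_{j}}$ and $(\alpha)_{m}=\prod_{j}(\alpha_{j})_{m_{j}}$. Standard basis vectors are denoted by $e_{j}$. The moments of $f_{\alpha}$ are
\begin{equation}
\int x^{m}f_{\alpha}(x)\,dx=\frac{(\alpha)_{m}}{(\alpha_{+})_{|m|}},\label{eq:moments}
\end{equation}
and the Dirichlet-multinomial kernel with $n$ trials is
\[
p_{n,\alpha}(m)=\frac{n!}{m!}\,\frac{(\alpha)_{m}}{(\alpha_{+})_{n}},\qquad m\in\N_{0}^{J},\ |m|=n.
\]

A mixing measure is a finitely supported probability measure $G$ on $\R_{>0}^{J}$. It defines the mixtures $f_{G}=\int f_{\alpha}\,dG(\alpha)$ and $p_{n,G}=\int p_{n,\alpha}\,dG(\alpha)$. Since $\sum_{j}x_{j}=1$, moments of order $n$ determine those of lower order. Hence $p_{n,G}=p_{n,G'}$ if and only if $f_{G}$ and $f_{G'}$ have the same moments of order at most $n$. For $\Theta\subseteq\R_{>0}^{J}$ and $K\ge1$, let
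\[
\cM_{n,K}(\Theta)=\{p_{n,G}:G\text{ has at most }K\text{ atoms, all in }\Theta\},\qquad\cM_{n,K}=\cM_{n,K}(\R_{>0}^{J}).
\]

\begin{defn}
The class $\cM_{n,K}(\Theta)$ is identifiable if the map $G\mapsto p_{n,G}$ is injective on the set of mixing measures with at most $K$ atoms, all in $\Theta$.
\end{defn}

The closest earlier work is that of \citet{NguyenGupta2026}. Their Theorem~2 is the shift identity $f_{\alpha}=\sum_{j}(\alpha_{j}/\alpha_{+})f_{\alpha+e_{j}}$, and their Proposition~21 is its integrated form
\begin{equation}
p_{n,\alpha}=\sum_{j=1}^{J}\frac{\alpha_{j}}{\alpha_{+}}\,p_{n,\alpha+e_{j}}.\label{eq:shift}
\end{equation}
In the positive direction, their Lemma~18 states that a nontrivial linear relation among Dirichlet densities has at least $J$ coefficients of one sign. Their Theorem~19 deduces that $G\mapsto f_{G}$ is injective on measures with fewer than $J$ atoms. The proof examines the density near the boundary of the simplex, and it gives no conclusion about $\cM_{n,K}$ for any finite $n$.

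Our main result, Theorem~\ref{thm:main}, is that $\cM_{n,K}$ is identifiable if and only if $K<J$ and
\begin{equation}
n\ge\frac{(2K-1)J}{J-1}.\label{eq:threshold}
\end{equation}
In other words, the least order of moments that identifies all mixtures with at most $K$ atoms is
\[
\begin{cases}
2K & \text{if }2K\le J,\\
2K+1 & \text{if }K<J<2K,
\end{cases}
\]
and no order suffices if $K\ge J$. No genericity or separation of the atoms is assumed. The result follows from a classification, Theorem~\ref{thm:relations}: if $M\le2J-2$ and $n\ge M+1$, then every linear relation among $M$ kernels $p_{n,\alpha}$ is a multiple of a single identity~\eqref{eq:shift}. A relation among densities gives a relation among the $p_{n,\alpha}$ for every $n$, so these statements contain Lemma~18 and Theorem~19 of \citet{NguyenGupta2026}. Our proofs use neither.

We also treat arbitrary $K$ on restricted parameter sets. Condition~\eqref{eq:threshold} alone gives identifiability on
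\[
\Theta_{H}=H\cap\R_{>0}^{J}
\]
for every affine hyperplane $H$. This extends \citet[Thm.~7]{NguyenGupta2026}, which concerns densities and the hyperplanes $\alpha_{+}=A$. Moreover, $4K^{2}-1$ trials always determine the mixture density, so every identifiability result for densities has a counterpart for counts. Among the consequences is the exact threshold for the contaminated Dirichlet-multinomial model, including the case $J=2$ left open by \citet[Sec.~2.2]{vanHeerden2026}.

The proofs rest on two constructions. We adjoin a coordinate $1-n-\alpha_{+}$ to the parameter, which makes the moment equations symmetric in $J+1$ coordinates. Lagrange interpolation on a principal lattice \citep[see][]{ChungYao1977}, together with a lemma of \citet{BCD2014} on the Cayley--Bacharach property, then handles parameters in a hyperplane. The second construction merges two of the $J+1$ coordinates and permits induction on $J$. It is an algebraic form of the aggregation and neutrality properties of the Dirichlet distribution; see \citet{ConnorMosimann1969}. We note that relations among densities with integer parameters are polynomials vanishing on the hyperplane $\sum_{j}x_{j}=1$, and that such polynomials have been studied in CR geometry \citep{LeblPeters2011}. For finite $n$ there are further relations, which do not come from densities, and our task is to exclude them.

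Section~\ref{sec:nonid} constructs relations of this further kind and proves that our conditions are necessary. Section~\ref{sec:restrictions} deals with restricted parameter sets. Section~\ref{sec:main} classifies short relations and proves the main theorem. Section~\ref{sec:implications} applies the results to related models.

\section{Non-identifiability of $\cM_{n,K}$}\label{sec:nonid}

Put
\[
\kappa(n)=n-\lceil n/J\rceil=\lfloor n(J-1)/J\rfloor.
\]
This function is nondecreasing, and \eqref{eq:threshold} is equivalent to $\kappa(n)\ge2K-1$. When this inequality fails, symmetric Dirichlet distributions already give counterexamples. Let $\mathbf{1}=(1,\dots,1)$.

\begin{thm}\label{thm:diagonal}
Suppose that \eqref{eq:threshold} fails, and let $0<s_{1}<\dots<s_{2K}$. There are mixing measures $G$ and $G'$, whose atoms are the points $s_{i}\mathbf{1}$ with $i$ odd and with $i$ even, respectively, such that $p_{n,G}=p_{n,G'}$.
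\end{thm}

\begin{proof}
Let $r=\lceil n/J\rceil$. If $|m|=n$, then $m_{j}\ge r$ for some $j$. Hence $Q_{m}(s)=(s\mathbf{1})_{m}/(s)_{r}$ is a polynomial in $s$ of degree $\kappa(n)\le2K-2$. Define
\[
w_{i}=\frac{(Js_{i})_{n}}{(s_{i})_{r}\prod_{l\ne i}(s_{i}-s_{l})},\qquad1\le i\le2K.
\]
Then
\[
\sum_{i=1}^{2K}w_{i}\,p_{n,s_{i}\mathbf{1}}(m)=\frac{n!}{m!}\sum_{i=1}^{2K}\frac{Q_{m}(s_{i})}{\prod_{l\ne i}(s_{i}-s_{l})}=0,
\]
because the last sum is a divided difference of $Q_{m}$ of order $2K-1$. Summation over $m$ gives $\sum_{i}w_{i}=0$. The $w_{i}$ are nonzero and alternate in sign. Normalizing the weights $|w_{i}|$ over odd $i$ and over even $i$ therefore gives $G$ and $G'$.
\end{proof}

For example, when $J=3$ the measures
\[
\tfrac{2}{35}\,\delta_{(1,1,1)}+\tfrac{33}{35}\,\delta_{(3,3,3)}\qquad\text{and}\qquad\tfrac{12}{25}\,\delta_{(2,2,2)}+\tfrac{13}{25}\,\delta_{(4,4,4)}
\]
give the same moments up to order four.

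\begin{cor}\label{cor:nonid}
If $K\ge J$, or if \eqref{eq:threshold} fails, then $\cM_{n,K}$ is not identifiable.
\end{cor}

\begin{proof}
Use \eqref{eq:shift} in the first case and Theorem~\ref{thm:diagonal} in the second.
\end{proof}

\section{Identifiable restrictions of $\cM_{n,K}$}\label{sec:restrictions}

Suppose that $G\ne G'$ have at most $K$ atoms each and that $p_{n,G}=p_{n,G'}$. Writing $G-G'=\sum_{i=1}^{M}w_{i}\delta_{\alpha^{(i)}}$, with distinct $\alpha^{(i)}$ and nonzero $w_{i}$, we obtain
\begin{equation}
\sum_{i=1}^{M}w_{i}\,p_{n,\alpha^{(i)}}=0.\label{eq:linear}
\end{equation}
Here $1\le M\le2K$, and at most $K$ coefficients have any given sign. We first put identities of the form \eqref{eq:linear} in a symmetric form.

Define
\[
\A_{J,n}=\Bigl\{z=(z_{0},\dots,z_{J})\in\R^{J+1}:\sum_{j=0}^{J}z_{j}=1-n\Bigr\},\qquad\Omega_{J,n}=\{z\in\A_{J,n}:z_{1},\dots,z_{J}>0\}.
\]
The affine map $\alpha\mapsto\hat{\alpha}=(1-n-\alpha_{+},\alpha_{1},\dots,\alpha_{J})$ is a bijection from $\R_{>0}^{J}$ to $\Omega_{J,n}$. If $z\in\Omega_{J,n}$ and $S$ is a nonempty proper subset of $\{0,\dots,J\}$, then $\sum_{j\in S}z_{j}$ is positive when $0\notin S$ and less than $1-n$ when $0\in S$. In both cases,
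\begin{equation}
\sum_{j\in S}z_{j}\notin[1-n,0].\label{eq:nonzero}
\end{equation}
In particular, $(z_{j})_{r}\ne0$ for $0\le j\le J$ and $0\le r\le n$.

By a \emph{$(J,n)$-relation} we mean a finitely supported function $c:\Omega_{J,n}\to\R$ such that
\begin{equation}
\sum_{z}c(z)\,(z)_{m}=0\qquad\text{for all }m\in\N_{0}^{J+1}\text{ with }|m|=n.\label{eq:relation}
\end{equation}

\begin{lem}\label{lem:lift}
Identity \eqref{eq:linear} holds if and only if the function with values $c(\hat{\alpha}^{(i)})=w_{i}/(\alpha_{+}^{(i)})_{n}$, and zero elsewhere, is a $(J,n)$-relation.
\end{lem}

\begin{proof}
For $0\le m_{0}\le n$ we have $(1-n-\alpha_{+})_{m_{0}}=(-1)^{m_{0}}(\alpha_{+})_{n}/(\alpha_{+})_{n-m_{0}}$. By \eqref{eq:moments}, for $m\in\N_{0}^{J+1}$ with $|m|=n$,
\[
\frac{(\hat{\alpha})_{m}}{(\alpha_{+})_{n}}=(-1)^{m_{0}}\int x_{1}^{m_{1}}\cdots x_{J}^{m_{J}}f_{\alpha}(x)\,dx.
\]
Thus \eqref{eq:relation} says that all moments of order at most $n$ of $\sum_{i}w_{i}f_{\alpha^{(i)}}$ vanish. This is equivalent to \eqref{eq:linear}.
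\end{proof}

\subsection{The class $\cM_{n,K}(\Theta_{H})$}

Let $\Pi_{d}$ be the space of polynomial functions of degree at most $d$ on $\A_{J,n}$, and consider the principal lattice
\[
T=\{-m:m\in\N_{0}^{J+1},\ |m|=n-1\}\subset\A_{J,n}.
\]
It is disjoint from $\Omega_{J,n}$.

\begin{lem}\label{lem:lattice}
Let $c$ be a nonzero $(J,n)$-relation, and let $L$ be the affine hull of its support. There is a function $\nu:T\to\R$, vanishing outside $L$, such that
\begin{equation}
\sum_{z}c(z)g(z)=\sum_{t\in T}\nu(t)g(t)\qquad\text{for all }g\in\Pi_{n}.\label{eq:quadrature}
\end{equation}
\end{lem}

\begin{proof}
For multi-indices $m,m'$, we have $(-m')_{m}\ne0$ exactly when $m\le m'$ coordinatewise. So if $|m|=n-1$, the polynomial $(z)_{m}$ vanishes at every point of $T$ except $-m$. Since $|T|=\binom{n-1+J}{J}=\dim\Pi_{n-1}$, these polynomials form a basis of $\Pi_{n-1}$, and there is a unique $\nu$ for which \eqref{eq:quadrature} holds on $\Pi_{n-1}$.

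If $|m|=n$, then $(z)_{m}$ vanishes on $T$, so both sides of \eqref{eq:quadrature} are zero for $g=(z)_{m}$. When $m_{0}=0$, this polynomial equals $z_{1}^{m_{1}}\cdots z_{J}^{m_{J}}$ plus terms of lower degree. Hence \eqref{eq:quadrature} holds on all of $\Pi_{n}$.

Finally, let $-m\in T\setminus L$, and choose $\ell\in\Pi_{1}$ that vanishes on $L$ but not at $-m$. Taking $g(z)=\ell(z)(z)_{m}$ in \eqref{eq:quadrature} gives $\nu(-m)=0$.
\end{proof}

The next lemma is due to \citet{BCD2014}; see also \citet{LevinsonUllery2021}. We include a short inductive proof.

\begin{lem}\label{lem:CB}
Let $d\ge0$, and let $b$ be a real function on $\A_{J,n}$ with finite nonempty support $Z$, such that $\sum_{z}b(z)g(z)=0$ for all $g\in\Pi_{d}$. Then $|Z|\ge d+2$. If $Z$ is not contained in a line, then $|Z|\ge2d+2$.
\end{lem}

\begin{proof}
A suitable product of $|Z|-1$ affine functions vanishes at all but exactly one point of $Z$. This proves the first claim, and also the second when $d=0$.

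Let $d\ge1$, suppose that $Z$ is not collinear, and choose a line $\Lambda$ maximizing $|Z\cap\Lambda|$. Take $\ell\in\Pi_{1}$ that vanishes on $\Lambda$ and at no point of $Z\setminus\Lambda$. The function $\ell b$ has support $Z\setminus\Lambda$ and satisfies the hypothesis with $d-1$ in place of $d$. If $Z\setminus\Lambda$ is not collinear, then $|Z\setminus\Lambda|\ge2d$ by induction, while $|Z\cap\Lambda|\ge2$. If it is collinear, then $|Z\cap\Lambda|\ge|Z\setminus\Lambda|\ge d+1$.
\end{proof}

\begin{thm}\label{thm:hyperplane}
If the support of a nonzero $(J,n)$-relation does not affinely span $\A_{J,n}$, then it has at least $\kappa(n)+2$ points. Consequently, if \eqref{eq:threshold} holds, then $\cM_{n,K}(\Theta_{H})$ is identifiable for every affine hyperplane $H\subset\R^{J}$.
\end{thm}

\begin{proof}
Let $c$ be the relation and $Z$ its support, and take $L$ and $\nu$ from Lemma~\ref{lem:lattice}.

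Suppose first that $\dim L\le1$. We claim that $|T\cap L|\le\lceil n/J\rceil$. If $-m\in T\cap L$ and $z\in Z$, then $L$ is a line with direction $z+m$, and coordinates $1,\dots,J$ of this vector are positive. The difference of two distinct points of $T\cap L$ is therefore an integer vector, with sum zero, whose coordinates $1,\dots,J$ are nonzero and of one sign. Its zeroth coordinate has absolute value at least $J$. The zeroth coordinate takes only $n$ consecutive integer values on $T$, so the claim follows. Lemma~\ref{lem:CB}, applied to $c-\nu$ with $d=n$, now gives $|Z|+\lceil n/J\rceil\ge n+2$.

Suppose next that $\dim L\ge2$. Then $|Z|\ge3$, so we may assume that $n\ge2$. As $\sum_{j}z_{j}$ is then a nonzero constant on $\A_{J,n}$, every affine function on $\A_{J,n}$ is the restriction of a linear form. Hence some nonzero form $\sum_{j=0}^{J}h_{j}z_{j}$ vanishes on $L$. Choose $j$ with $|h_{j}|$ maximal. For $-m\in T\cap L$,
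\[
|h_{j}|\,m_{j}=\Bigl|\sum_{l\ne j}h_{l}m_{l}\Bigr|\le|h_{j}|\,(n-1-m_{j}),
\]
and so $m_{j}<\lceil n/2\rceil$. Thus $(z_{j})_{\lceil n/2\rceil}$ vanishes on $T\cap L$. By \eqref{eq:nonzero}, it vanishes nowhere on $Z$. In view of \eqref{eq:quadrature}, Lemma~\ref{lem:CB} applies to $b(z)=c(z)(z_{j})_{\lceil n/2\rceil}$ with $d=\lfloor n/2\rfloor$, and gives
\[
|Z|\ge2\lfloor n/2\rfloor+2\ge n+1\ge\kappa(n)+2.
\]

Under \eqref{eq:threshold} we have $\kappa(n)+2>2K$. By Lemma~\ref{lem:lift}, there is then no identity \eqref{eq:linear} with $1\le M\le2K$ and all parameters in $H$.
\end{proof}

By Theorem~\ref{thm:diagonal}, condition \eqref{eq:threshold} is also necessary when $H$ contains the line $\R\mathbf{1}$. Section~\ref{sec:main} needs the following two special cases.

\begin{cor}\label{cor:small}
Let $c$ be a nonzero $(J,n)$-relation whose support $Z$ has $M$ points.
\begin{enumerate}
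\item[(i)] We have $M>\min\{J,n\}$.
\item[(ii)] If $M\le2J-2$ and $n\ge M+1$, then $Z$ affinely spans $\A_{J,n}$.
\end{enumerate}
\end{cor}

\begin{proof}
If $M\le\min\{J,n\}$, then $Z$ has too few points to span $\A_{J,n}$, and $\kappa(n)\ge\kappa(M)=M-1$. Theorem~\ref{thm:hyperplane} then gives $M\ge M+1$, which is absurd. In (ii), we have $\kappa(n)\ge\kappa(M+1)\ge M-1$, so failure to span leads to the same contradiction.
\end{proof}

\subsection{The class $\cM_{n,K}(\Theta_{\mathrm{FD}})$}

Let $\Theta_{\mathrm{FD}}=(0,1)^{J-1}\times\R_{>0}$. \citet[Thm.~12]{NguyenGupta2026} proved that the densities $f_{\alpha}$ with $\alpha\in\Theta_{\mathrm{FD}}$ are linearly independent. The next theorem transfers this result, and any other of its kind, to a number of trials that depends only on $K$. The proof is a discrete version of the Wronskian method for bounding orders of vanishing, as used for instance by \citet{CGKPS2013}.

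\begin{thm}\label{thm:transfer}
If $n\ge M^{2}-1$, then \eqref{eq:linear} implies $\sum_{i=1}^{M}w_{i}f_{\alpha^{(i)}}=0$. Consequently, if $n\ge4K^{2}-1$ and $G,G'$ have at most $K$ atoms each, then $p_{n,G}=p_{n,G'}$ if and only if $f_{G}=f_{G'}$. For such $n$, the class $\cM_{n,K}(\Theta_{\mathrm{FD}})$ is identifiable.
\end{thm}

\begin{proof}
Only the first assertion needs proof. We may rewrite $\sum_{i}w_{i}f_{\alpha^{(i)}}$ in a basis chosen from its terms. It therefore suffices to show the following: if $f_{\alpha^{(1)}},\dots,f_{\alpha^{(r)}}$ are linearly independent, and
\[
\mu(y)=\Bigl(\int x^{y}f_{\alpha^{(i)}}(x)\,dx\Bigr)_{i=1}^{r}\in\R_{>0}^{r},\qquad y\in[0,\infty)^{J},
\]
then the vectors $\mu(m)$ with $m\in\N_{0}^{J}$ and $|m|\le r^{2}-1$ span $\R^{r}$.

For $s\in\N_{0}$, let $W_{s}(y)$ be the span of the vectors $\mu(y+m)$ with $m\in\N_{0}^{J}$ and $|m|\le s$. For such $m$, formula \eqref{eq:moments} with parameter $\alpha^{(i)}+y$ gives
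\[
\mu_{i}(y+m)=\frac{\mu_{i}(y)}{(\alpha_{+}^{(i)}+|y|)_{s}}\,B_{i,m}^{s}(y),\qquad B_{i,m}^{s}(y)=(\alpha^{(i)}+y)_{m}\,\bigl(\alpha_{+}^{(i)}+|y|+|m|\bigr)_{s-|m|}.
\]
Thus $\dim W_{s}(y)$ is the rank of a matrix $B^{s}(y)$ whose entries are polynomials of degree $s$ in $y$. This rank attains its maximum $\rho_{s}$ outside a null set. Fix $y$ such that $\dim W_{s}(y+m)=\rho_{s}$ for all $s$ and all $m\in\N_{0}^{J}$.

Suppose that $\rho_{s}=\rho_{s+1}$. Then
\[
W_{s}(y+m+e_{j})\subseteq W_{s+1}(y+m)=W_{s}(y+m)
\]
for all $m$ and $j$, so every vector $\mu(y+m)$ lies in $W_{s}(y)$. If $v$ is orthogonal to $W_{s}(y)$, then all moments of the integrable function $x^{y}\sum_{i}v_{i}f_{\alpha^{(i)}}(x)$ vanish. By the Weierstrass approximation theorem this function is zero, so $v=0$. Hence $\rho_{s}=r$. Since $\rho_{0}=1$ and the $\rho_{s}$ are nondecreasing, it follows that $\rho_{r-1}=r$.

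Some $r\times r$ minor of $B^{r-1}$ is therefore a nonzero polynomial of degree at most $D=r(r-1)$. By the interpolation property in the proof of Lemma~\ref{lem:lattice}, it is nonzero at some $y'\in\N_{0}^{J}$ with $|y'|\le D$. Then $W_{r-1}(y')=\R^{r}$, and this space is spanned by moment vectors of order at most $D+r-1=r^{2}-1$.
\end{proof}

\section{Identifiability of $\cM_{n,K}$ for $K<J$}\label{sec:main}

Call a subset of $\Omega_{J,n}$ a \emph{unit simplex} if it has the form $\{\beta+e_{0},\dots,\beta+e_{J}\}$ with $\beta\in\R^{J+1}$. In the original parameters, these are the sets $\{\alpha,\alpha+e_{1},\dots,\alpha+e_{J}\}$ that occur in \eqref{eq:shift}. The vector $\beta$ is the coordinatewise minimum of any two of the points, so distinct unit simplices share at most one point. We shall prove the following statement by induction on $J$.

\begin{quote}
$\mathrm{S}(J)$: if a nonzero $(J,n)$-relation has a support of $M\le2J-2$ points, and $n\ge M+1$, then that support is a unit simplex.
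\end{quote}

The inductive step has three parts. By merging coordinates, we first show that every projection of the support to two coordinates lies on a conic. These conics together force the support to have exactly $J+1$ points. We then locate these points.

For $a\in\N_{0}$, let $V_{a}\subset\R[u,v]$ be the span of the polynomials $(u)_{b}(v)_{a-b}$, $0\le b\le a$. Their leading monomials are distinct, so $\dim V_{a}=a+1$. The Chu--Vandermonde identity gives
\begin{equation}
(u)_{b}(v)_{b'}(u+v+b+b')_{r}=\sum_{i=0}^{r}\binom{r}{i}(u)_{b+i}(v)_{b'+r-i},\label{eq:vandermonde}
\end{equation}
so that $(u+v+a)_{r}V_{a}\subseteq V_{a+r}$.

\begin{lem}\label{lem:merge}
Let $J\ge3$, $0\le j<k\le J$ and $0\le a\le n-1$. Let $\pi_{a}:\Omega_{J,n}\to\Omega_{J-1,n-a}$ be the map that replaces $z_{j}$ by $z_{j}+z_{k}+a$ and deletes $z_{k}$. If $c$ is a $(J,n)$-relation and $\phi\in V_{a}$, then
\[
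z'\longmapsto\sum_{z:\,\pi_{a}(z)=z'}c(z)\,\phi(z_{j},z_{k})
\]
is a $(J-1,n-a)$-relation.
\end{lem}

\begin{proof}
The coordinates of $\pi_{a}(z)$ have sum $1-(n-a)$, and all but the zeroth are positive, so $\pi_{a}$ is well defined. Let $|m'|=n-a$. By \eqref{eq:vandermonde}, the polynomial $\phi(z_{j},z_{k})(\pi_{a}(z))_{m'}$ is a linear combination of polynomials $(z)_{m}$ with $|m|=n$. Now apply \eqref{eq:relation}.
\end{proof}

The space $V_{2}$ is spanned by $u(u+1)$, $uv$ and $v(v+1)$. Its nonzero members have degree two and vanish at $(0,0)$, $(-1,0)$ and $(0,-1)$.

\begin{lem}\label{lem:conic}
Let $X\subset\R^{2}$ be a finite set that is not collinear and on which $uv(u+v+1)$ has no zero.
\begin{enumerate}
\item[(i)] The evaluations at two distinct points of $X$ are linearly independent functionals on $V_{2}$.
\item[(ii)] If a nonzero $q\in V_{2}$ vanishes on $X$, then $q$ is irreducible over $\mathbb{C}$, and no three points of $X$ are collinear.
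\item[(iii)] If such a $q$ exists and $|X|\ge4$, then the restriction of $V_{3}$ to $X$ has dimension at least three.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Evaluation at $(u,v)\in X$ is nonzero, and any nonzero multiple of it determines $\xi=(u+1)/v$ and $\eta=(v+1)/u$. The point is recovered from the linear system $u-\xi v=-1$, $v-\eta u=-1$, whose determinant is $1-\xi\eta=-(u+v+1)/(uv)\ne0$.

(ii) If $q$ were a product of two affine functions, one of them would vanish at two of $(0,0)$, $(-1,0)$, $(0,-1)$. It would then be a multiple of $u$, $v$ or $u+v+1$. The other factor would vanish on $X$, which is not collinear. So $q$ is irreducible, and it has at most two zeros on any line.

(iii) The polynomials $u\,q'(u+1,v)$ with $q'\in V_{2}$ form a three-dimensional subspace of $V_{3}$. Suppose that one of them, with $q'\ne0$, vanishes on $X$. Then $q'(u+1,v)$ vanishes on $X$ and at $(-1,0)$ and $(-2,0)$. It shares with $q$ the five or more zeros $X\cup\{(-1,0)\}$, so by B\'ezout's theorem it is a nonzero multiple of $q$. But then $q$ vanishes at the collinear points $(0,0)$, $(-1,0)$, $(-2,0)$, which is impossible.
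\end{proof}

In Lemmas~\ref{lem:short}--\ref{lem:locate} we make the following standing assumptions: $J\ge3$, the statement $\mathrm{S}(J-1)$ holds, and $c$ is a nonzero $(J,n)$-relation whose support $Z$ has $M\le2J-2$ points, with $n\ge M+1$. By Corollary~\ref{cor:small}(ii), $Z$ affinely spans $\A_{J,n}$. In particular, $M\ge J+1\ge4$ and $n\ge5$.

For a pair $\{j,k\}\subset\{0,\dots,J\}$, put
\[
X_{jk}=\{(z_{j},z_{k}):z\in Z\}.
\]
This set is not collinear, because $Z$ spans $\A_{J,n}$. By \eqref{eq:nonzero}, it satisfies the hypotheses of Lemma~\ref{lem:conic}. Partition $Z$ into \emph{$\{j,k\}$-fibers}, two points being in the same fiber when they agree in all coordinates other than $j$ and $k$. On a fiber, $z_{j}+z_{k}$ is constant, and distinct points differ in both $z_{j}$ and $z_{k}$. Let $R_{jk}$ be the number of fibers. For a fiber $F$ and $a\le n-1$, set
\[
\lambda_{F}(\phi)=\sum_{z\in F}c(z)\,\phi(z_{j},z_{k}),\qquad C_{a}=\bigl\{(\lambda_{F}(\phi))_{F}:\phi\in V_{a}\bigr\}\subseteq\R^{R_{jk}}.
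\]
We identify the fibers with the points of $\pi_{a}(Z)$. By Lemma~\ref{lem:merge}, $C_{a}$ is then a space of $(J-1,n-a)$-relations. When $R_{jk}=M$, it is isomorphic to the restriction of $V_{a}$ to $X_{jk}$. Call a vector of $C_{a}$ \emph{short} if it is nonzero and has at most $M-\max\{a,2\}$ nonzero entries.

\begin{lem}\label{lem:short}
Fix a pair $\{j,k\}$. The support of a short vector of $C_{a}$ is a unit simplex in $\Omega_{J-1,n-a}$, and so has $J$ points. Any two short vectors of $C_{a}$ are proportional. Moreover,
\begin{equation}
\dim C_{2}\le\max\{1,\,2-(M-R_{jk})\}.\label{eq:dimC}
\end{equation}
\end{lem}

\begin{proof}
If a short vector has $M'$ nonzero entries, then $M'\le2(J-1)-2$ and $n-a\ge M'+1$. So $\mathrm{S}(J-1)$ applies to it. Two distinct unit simplices in $\Omega_{J-1,n-a}$ cover at least $2J-1>R_{jk}$ points. Hence all short vectors of $C_{a}$ have the same support. If two of them were not proportional, a linear combination would be a short vector with smaller support, which is impossible.

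Suppose that $\delta=\dim C_{2}\ge2$. Each vector of a reduced echelon basis of $C_{2}$ has at most $R_{jk}-\delta+1$ nonzero entries. These vectors are not all short, so $R_{jk}-\delta+1\ge M-1$. This proves \eqref{eq:dimC}.
\end{proof}

\begin{lem}\label{lem:pairs}
For every pair $\{j,k\}$, some nonzero member of $V_{2}$ vanishes on $X_{jk}$, and one of the following holds.
\begin{enumerate}
\item[(a)] $R_{jk}=M$ and $|X_{jk}|\ge4$.
\item[(b)] $R_{jk}=M-1$, and the $M-2$ points that are alone in their fibers all have the same value of $(z_{j},z_{k})$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The case $R_{jk}=M$.} By \eqref{eq:dimC}, the restriction of $V_{2}$ to $X_{jk}$ has dimension at most two. So a nonzero member of $V_{2}$ vanishes on $X_{jk}$.

Partition $Z$ into classes according to the value $\theta$ of $z_{j}/z_{k}$. For each class, the polynomial $u-\theta v\in V_{1}$ gives a vector of $C_{1}$ whose support is the complement of that class. This vector is nonzero because $X_{jk}$ is not collinear, and it is short if the class has two or more points. By Lemma~\ref{lem:short}, at most one class has two or more points, and the complement of such a class has $J$ points. The number of classes is therefore $M$ or $J+1$. In either case $|X_{jk}|\ge4$.

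\emph{The case $R_{jk}=M-1$.} One fiber is a pair $\{y,y'\}$ and the others are singletons. By \eqref{eq:dimC}, the functionals $\lambda_{F}$ on $V_{2}$ span a space of dimension at most one. Lemma~\ref{lem:conic}(i) shows that all singletons have the same projection $(u_{0},v_{0})$. Also, $\lambda_{\{y,y'\}}$ is a multiple of evaluation at $(u_{0},v_{0})$. The evaluations at $(u_{0},v_{0})$, $(y_{j},y_{k})$ and $(y_{j}',y_{k}')$ are thus linearly dependent on the three-dimensional space $V_{2}$. Hence a nonzero member of $V_{2}$ vanishes on $X_{jk}$.

\emph{The case $R_{jk}\le M-2$ does not occur.} Suppose that it does, and put $a=M-R_{jk}$, so that $2\le a\le n-2$. Each fiber $F$ has at most $a+1$ points. By \eqref{eq:vandermonde}, $V_{a}$ contains $(u)_{b}(u+v+b)_{a-b}$ for $0\le b\le a$. On $F$, the second factor is constant, and it is nonzero by \eqref{eq:nonzero}. So every polynomial in $z_{j}$ of degree at most $a$ agrees on $F$ with a member of $V_{a}$. It follows that $\lambda_{F}\ne0$ on $V_{a}$.

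A real vector space is not a finite union of proper subspaces, so some vector of $C_{a}$ has all of its $R_{jk}=M-a$ entries nonzero. This vector is short. By Lemma~\ref{lem:short}, $\pi_{a}(Z)$ is a unit simplex and $R_{jk}=J$. Its vertices $\beta+e_{l}$ are indexed by the merged coordinate and the coordinates $l\notin\{j,k\}$. Since $M\le2J-2$, at least two fibers are singletons. One of them, say $\{y\}$, therefore corresponds to an index $l\notin\{j,k\}$. For this index, $z_{l}$ is constant on $Z\setminus\{y\}$.

Now consider the pair $\{j,l\}$. A $\{j,l\}$-fiber with more than one point must consist of $y$ and one other point. Thus $R_{jl}\ge M-1$, and one of the two cases already treated applies to $\{j,l\}$. If $R_{jl}=M$, then $X_{jl}$ has at least four points, no three of them collinear by Lemma~\ref{lem:conic}(ii). This is impossible, since $z_{l}$ is constant on $Z\setminus\{y\}$. Hence there is a $\{j,l\}$-fiber $\{y,y'\}$, and $z_{j}$ is constant on $Z\setminus\{y,y'\}$.

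A $\{j,k\}$-fiber with more than one point does not contain $y$, and it contains at most one point of $Z\setminus\{y,y'\}$. So it consists of $y'$ and one other point. This gives $R_{jk}\ge M-1$, a contradiction.
\end{proof}

We next use the conics for all pairs at once. Apart from one case, which convexity rules out, they imply that the affine functions on $Z$ are closed under multiplication.

\begin{lem}\label{lem:count}
We have $M=J+1$.
\end{lem}

\begin{proof}
Regard $z_{j}$ and $P_{j}=z_{j}(z_{j}+1)$ as elements of the algebra $\R^{Z}$. By \eqref{eq:nonzero}, none of them has a zero. Since $Z$ affinely spans $\A_{J,n}$ and $n\ne1$, the functions $z_{0},\dots,z_{J}$ are linearly independent. Their span $E$ has dimension $J+1$, contains the constants and separates the points of $Z$.

Write $j\sim k$ if $P_{j}$ and $P_{k}$ are proportional on $Z$. This is an equivalence relation. For $j\ne k$, Lemma~\ref{lem:pairs} shows that $P_{j}$, $z_{j}z_{k}$ and $P_{k}$ are linearly dependent. Therefore
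\begin{equation}
z_{j}z_{k}\in\operatorname{span}\{P_{j},P_{k}\}\qquad\text{whenever }j\not\sim k.\label{eq:products}
\end{equation}

Suppose that there is only one class, so that $P_{j}=\rho_{j}P_{0}$ on $Z$ for $1\le j\le J$, with constants $\rho_{j}$. For $z\in Z$, put
\[
b=-z_{0}-\tfrac{1}{2}=z_{1}+\dots+z_{J}+n-\tfrac{3}{2}.
\]
Then $P_{0}=b^{2}-\frac{1}{4}$, $P_{j}=(z_{j}+\frac{1}{2})^{2}-\frac{1}{4}$ and $b>z_{j}+\frac{1}{2}>\frac{1}{2}$. Hence $0<\rho_{j}<1$ and
\[
z_{j}+\tfrac{1}{2}=\sqrt{\rho_{j}b^{2}+(1-\rho_{j})/4},\qquad1\le j\le J.
\]
So $z$ is determined by $b$, and $b$ solves
\[
\sum_{j=1}^{J}\sqrt{\rho_{j}b^{2}+(1-\rho_{j})/4}-b=\frac{J+3}{2}-n.
\]
The left side is strictly convex in $b$, so there are at most two solutions. This contradicts $M\ge4$.

There are thus at least two classes. Let $S$ be a class and take $l\notin S$. The functions $z_{l}z_{j}$, $j\in S$, are linearly independent, and by \eqref{eq:products} they lie in a common two-dimensional space. Hence every class has at most two elements.

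Let $W$ be the span of all the $P_{j}$ and all the $z_{j}z_{k}$ with $j\ne k$. By \eqref{eq:products}, $W$ is spanned by one $P_{j}$ from each class, together with one product for each class of size two. So $\dim W\le J+1$. On the other hand,
\[
P_{j}+\sum_{k\ne j}z_{j}z_{k}=z_{j}\Bigl(1+\sum_{k=0}^{J}z_{k}\Bigr)=(2-n)z_{j},
\]
and $n\ne2$, so $E\subseteq W$. Comparing dimensions gives $W=E$. Therefore $E$ contains all products $z_{j}z_{k}$, including $z_{j}^{2}=P_{j}-z_{j}$. A subalgebra of $\R^{Z}$ that contains the constants and separates points is all of $\R^{Z}$. Hence $M=\dim E=J+1$.
\end{proof}

\begin{lem}\label{lem:locate}
The set $Z$ is a unit simplex.
\end{lem}

\begin{proof}
Suppose that some pair satisfies alternative (a) of Lemma~\ref{lem:pairs}. Then $\dim C_{3}\ge3$ by Lemma~\ref{lem:conic}(iii). So $C_{3}$ contains a nonzero vector with at most $M-2=J-1$ nonzero entries. This vector is a $(J-1,n-3)$-relation with $n-3\ge J-1$, which contradicts Corollary~\ref{cor:small}(i).

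Every pair $\{j,k\}$ therefore satisfies (b), and some two points of $Z$ differ by a nonzero multiple of $e_{j}-e_{k}$. There are $\binom{J+1}{2}$ pairs of indices and equally many pairs of points. Hence the difference of any two distinct points of $Z$ is a multiple of some $e_{j}-e_{k}$.

Fix $y\in Z$, and consider the $J$ linearly independent vectors $z-y$, $z\in Z\setminus\{y\}$. Each has exactly two nonzero entries, with sum zero, and so does the difference of any two of them. Thus any two of their supports meet in exactly one index, at which the two vectors have the same entry. Distinct, pairwise intersecting two-element sets either have a common element or are the three two-element subsets of a three-element set. Linear independence excludes the second possibility. So there are an index $l$ and a number $t\ne0$ such that the vectors are $t(e_{j}-e_{l})$, $j\ne l$. With $\beta=y-te_{l}$, we obtain
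\[
Z=\{\beta+te_{0},\dots,\beta+te_{J}\}.
\]

It remains to show that $t=1$. Each $\beta_{j}$ is the $j$th coordinate of a point of $Z$, so $(\beta_{j})_{i}\ne0$ for $0\le i\le n$. Dividing \eqref{eq:relation} by $(\beta)_{m}$ gives
\[
\sum_{j=0}^{J}g_{j}(m_{j})=0\quad\text{for }|m|=n,\qquad\text{where }g_{j}(i)=c(\beta+te_{j})\frac{(\beta_{j}+t)_{i}}{(\beta_{j})_{i}}.
\]
For $i=0,1$, compare $m=(i+1)e_{1}+(n-i-1)e_{2}$ with $m=e_{0}+ie_{1}+(n-i-1)e_{2}$. This yields $g_{1}(i+1)-g_{1}(i)=g_{0}(1)-g_{0}(0)$. Therefore
\[
0=g_{1}(2)-2g_{1}(1)+g_{1}(0)=c(\beta+te_{1})\,\frac{t(t-1)}{\beta_{1}(\beta_{1}+1)},
\]
and $t=1$.
\end{proof}

We now drop the standing assumptions and return to the original parameters.

\begin{thm}\label{thm:relations}
Let $J\ge2$, $1\le M\le2J-2$ and $n\ge M+1$. Let $\alpha^{(1)},\dots,\alpha^{(M)}\in\R_{>0}^{J}$ be distinct, and let $w_{1},\dots,w_{M}$ be nonzero real numbers. Then $\sum_{i}w_{i}p_{n,\alpha^{(i)}}=0$ if and only if
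\[
\sum_{i=1}^{M}w_{i}\,\delta_{\alpha^{(i)}}=w\Bigl(\delta_{\alpha}-\sum_{j=1}^{J}\frac{\alpha_{j}}{\alpha_{+}}\,\delta_{\alpha+e_{j}}\Bigr)
\]
for some $w\ne0$ and some $\alpha\in\R_{>0}^{J}$.
\end{thm}

\begin{proof}
Sufficiency is \eqref{eq:shift}. For necessity, note that $\mathrm{S}(2)$ holds vacuously, by Corollary~\ref{cor:small}(i). Lemma~\ref{lem:locate} shows that $\mathrm{S}(J-1)$ implies $\mathrm{S}(J)$ for $J\ge3$. So $\mathrm{S}(J)$ holds for all $J\ge2$. By Lemma~\ref{lem:lift}, the parameters are $\alpha,\alpha+e_{1},\dots,\alpha+e_{J}$ for some $\alpha$. Subtract the multiple of \eqref{eq:shift} that cancels the term $p_{n,\alpha}$. What remains has at most $J=\min\{J,n\}$ terms, so all of its coefficients vanish by Corollary~\ref{cor:small}(i).
\end{proof}

The exact threshold follows by counting signs.

\begin{thm}\label{thm:main}
Let $J\ge2$, $K\ge1$ and $n\ge1$. The class $\cM_{n,K}$ is identifiable if and only if
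\[
K<J\qquad\text{and}\qquad n\ge\frac{(2K-1)J}{J-1}.
\]
Equivalently, these conditions are necessary and sufficient for the moments of $f_{G}$ of order at most $n$ to distinguish all mixing measures $G$ with at most $K$ atoms.
\end{thm}

\begin{proof}
Necessity is Corollary~\ref{cor:nonid}. Suppose that both conditions hold. We have
\[
\frac{(2K-1)J}{J-1}=2K-1+\frac{2K-1}{J-1},
\]
where the last fraction lies in $(0,1]$ if $2K\le J$, and in $(1,2)$ if $K<J<2K$. So the condition on $n$ reads $n\ge2K$ in the first case and $n\ge2K+1$ in the second.

If $\cM_{n,K}$ is not identifiable, there is an identity \eqref{eq:linear} with $1\le M\le2K$ and at most $K$ coefficients of each sign. When $2K\le J$, we get $M\le\min\{J,n\}$, contrary to Lemma~\ref{lem:lift} and Corollary~\ref{cor:small}(i). When $K<J<2K$, we have $M\le2J-2$ and $n\ge M+1$. By Theorem~\ref{thm:relations}, the identity then has $J>K$ coefficients of one sign, which is again a contradiction.
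\end{proof}

\begin{rem}
Theorem~\ref{thm:relations} also shows that for $n\ge2J-1$, every nontrivial linear relation among the kernels $p_{n,\alpha}$ has at least $J$ coefficients of one sign. Thus the sign bound of \citet[Lem.~18]{NguyenGupta2026} needs only the vanishing of moments up to order $2J-1$. For $J\ge3$ this order cannot be lowered, by Theorem~\ref{thm:diagonal} with $K=J-1$.
\end{rem}

\section{Implications}\label{sec:implications}

Say that a mixing measure has a \emph{common mean} if $\alpha/\alpha_{+}$ is the same for all of its atoms. The mean is not assumed to be known. With two atoms, this gives the contaminated Dirichlet-multinomial model of \citet{vanHeerden2026}. In their Section~2.2, they infer identifiability for $J\ge3$ from the theorem of \citet{NguyenGupta2026} on densities, and they leave the case $J=2$ as an open question.

\begin{prop}\label{prop:commonmean}
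Let $J\ge2$ and $K\ge1$. The map $G\mapsto p_{n,G}$ is injective on mixing measures with a common mean and at most $K$ atoms if and only if \eqref{eq:threshold} holds. The contaminated Dirichlet-multinomial model is identifiable exactly when $n\ge6$ for $J=2$, when $n\ge5$ for $J=3$, and when $n\ge4$ for $J\ge4$.
\end{prop}

\begin{proof}
If $p_{n,G}=p_{n,G'}$, then the first moments of $f_{G}$ and $f_{G'}$ agree, so the two common means are equal. All atoms of $G$ and $G'$ then lie on one line through the origin, and hence in a hyperplane. Under \eqref{eq:threshold}, Theorem~\ref{thm:hyperplane} gives $G=G'$. Conversely, the measures in Theorem~\ref{thm:diagonal} have the common mean $\mathbf{1}/J$ and exactly $K$ atoms each. For $K=2$, condition \eqref{eq:threshold} is $n\ge3J/(J-1)$.
\end{proof}

This settles the case $J=2$. It also supplies the lower bound on the total count that is needed when $J\ge3$.

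Next, consider latent Dirichlet allocation \citep{Blei2003} with $J$ topics, a vocabulary of $N$ words and a fixed topic matrix $B\in[0,1]^{J\times N}$ whose rows sum to one. If the topic proportions have density $f_{G}$, a document $\omega\in\{1,\dots,N\}^{n}$ has probability
\[
q_{n,G}(\omega)=\int\prod_{i=1}^{n}\Bigl(\sum_{j=1}^{J}x_{j}B_{j,\omega_{i}}\Bigr)f_{G}(x)\,dx.
\]
\citet[Prop.~22]{NguyenGupta2026} showed that these mixtures are not identifiable when the number of atoms is unrestricted.

\begin{prop}\label{prop:lda}
Suppose that the rows of $B$ are linearly independent. The map $G\mapsto q_{n,G}$ is injective on mixing measures with at most $K$ atoms if and only if $K<J$ and \eqref{eq:threshold} holds.
\end{prop}

\begin{proof}
The array $q_{n,G}$ is the image of the moment tensor $\int x^{\otimes n}f_{G}(x)\,dx$ under the injective linear map $(B^{\top})^{\otimes n}$. So $q_{n,G}=q_{n,G'}$ if and only if $p_{n,G}=p_{n,G'}$, and Theorem~\ref{thm:main} applies.
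\end{proof}

\begin{rem}
Two questions remain open. First, Theorem~\ref{thm:relations} cannot extend to $M=2J$, since applying \eqref{eq:shift} again to one of the terms on its right side produces a relation with $2J$ terms. We have not treated $M=2J-1$. Second, when $K\ge J$, one may ask for the least $n$ at which $p_{n,G}$ determines the density $f_{G}$ among mixtures with at most $K$ atoms. The two densities in Theorem~\ref{thm:diagonal} are distinct, by Theorem~\ref{thm:hyperplane} with $n$ large. Together with Theorem~\ref{thm:transfer}, this places the least such $n$ between $(2K-1)J/(J-1)$ and $4K^{2}-1$. We do not know its exact value.
\end{rem}

\end{document}
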